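# A Tight Lower Bound for Sort-and-Difference Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Cussen and Ullman multiply a vector by a scalar by sorting it, removing duplicates, taking differences, and recursing. We determine how many additions this method uses on $n$ distinct $b$-bit integers as $b$ grows. On almost all vectors the number is $\Theta(nb/\log(2+n/b))$, uniformly for $2\le n\le 2^{b-1}$. The bound holds without alignment and, for vectors of odd integers, with it. It holds even if the algorithm inspects the input before deciding where to stop, how many of the largest entries to multiply directly, and how to cut lists into segments. When $\log n\ll b\ll n$, the basic recursion, stopped at the best level, uses $(1+o(1))\,nb/\log_2(n/b)$ additions, both in the worst case and on almost all vectors. When $b\ge n$, the method typically saves at most a constant factor over ordinary shift-and-add multiplication.

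## 1 Introduction

In this paper we find the limit of the addition-only multiplication method of Cussen and Ullman [2]. They prove that $j$ additions per element suffice to multiply $n$ integers, none larger than $k=2^b$, by a scalar, provided

$$n\ge \tfrac{j+1}{2}\,k^{1/j}\log_2 k .$$

They read this as roughly $\log_n k$ additions per element, so each level of the recursion removes about $\log n$ bits. Their experiments on random vectors do better than their theorem. One might therefore hope that the factors $j$ and $\log_2k$ come from contrived inputs, and that a random vector keeps losing $\log n$ bits per level. We shall show that it does not.

The intuition is as follows. The large entries of a list of differences are few and far apart, so they shrink slowly. The small entries are crowded, so they shrink quickly. After $t$ levels, an entry has only about $n/t$ others of comparable length, and the next level removes only about $\log(n/t)$ of its bits. To turn this picture into a proof, we must show that the reshuffling done by the sorts does not undo the spreading, however many levels there are.

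### 1.1 Motivation and Background

In a matrix product computed by the method of [2], the number of additions per vector element is the price paid for each scalar multiplication avoided. We establish three facts about that price. Entries are distinct, and they are odd when alignment is used.

1. If $b/\log n\to\infty$ and $b/n\to0$, the basic recursion, stopped at the best level, uses $(1+o(1))\,b/\log_2(n/b)$ additions per element. This is the cost of the worst vector and also of almost every vector (Theorems 3.2 and 5.1).
2. For large $b$ and all $2\le n\le 2^{b-1}$, almost every vector needs $\Theta(b/\log(2+n/b))$ additions per element. Neither the segments of [2, Section 3.3] nor the direct multiplication of large entries in [2, Section 5] changes the order, even when used optimally for the given input (Theorem 5.2).
3. Without alignment, the largest possible list at each level is determined exactly by a binomial coefficient (Theorem 3.1).

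Computing many multiples of one quantity by additions is the addition-sequence problem studied by Yao [11]. Pippenger [8] showed that $b+(1+o(1))\,nb/\log_2(nb)+O(n)$ additions suffice, and Kochergin [5] and Sergeev [10] refined such bounds. No lower bound valid for all addition sequences can exceed this amount. Ours concerns a particular family of algorithms, and at $b=n$ it is larger by a factor of order $\log n$.

The recursion also has relatives among gcd algorithms. Without alignment, its step is Poincaré's continued-fraction map; see Daniels [3] and Nogueira [7]. With alignment and $n=2$, it is the binary Euclidean algorithm, whose average cost is analyzed in [6]. Berthé, Lhote and Vallée [1] analyze Brun's algorithm, which reduces only the largest entry at each step. Those analyses fix the dimension while the number of steps grows. We need estimates in which both grow together.

### 1.2 Simplifying Assumptions

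Throughout, $k=2^b$ and $2\le n\le k/2$. The symbol $\log$ means $\log_2$, and

$$L=\log(2+n/b).$$

Note that $L>1$. As in [2], we do not charge for shifts, copies, or the preprocessing of the vector. Let $\nu(x)$ be the number of 1's in the binary representation of $x$. Multiplying by $x$ directly, the Russian-Peasants method, costs $\nu(x)-1$ additions.

The algorithm runs either with or without *alignment*, which replaces each number by its odd part. Without alignment, an input is an $n$-element subset of $\{1,\dots,k\}$. With alignment, it is an $n$-element subset of the odd numbers in that range; the cost function $C(n,k)$ of [2] is likewise defined for odd entries. A *random vector* is a uniformly chosen input. Unless we say otherwise, every statement covers both versions.

## 2 The Sort-and-Difference Algorithm

We first recall the basic recursion and then give it more freedom.

### 2.1 The Basic Recursion

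It is convenient to sort in decreasing order. Given a list $y_1>\dots>y_m$, one level does the following.

1. *Differences*: Form $d_r=y_r-y_{r+1}$ for $1\le r\le m$, where $y_{m+1}=0$.
2. *Next list*: Align the differences if alignment is in use, sort them, and remove duplicates.
3. *Recursion*: Multiply the new list by the scalar.
4. *Accumulate*: Recover the multiples of the $y_r$ from those of the $d_r$, with $m-1$ additions.

Let $S_0,S_1,\dots$ be the successive lists. If we switch to Russian Peasants at level $\tau$, the number of additions is

$$A_\tau=\sum_{t<\tau}\bigl(|S_t|-1\bigr)+\sum_{x\in S_\tau}\bigl(\nu(x)-1\bigr).$$

Define $A=\min_\tau A_\tau$.

**Example 2.1.** With alignment, $[45,31,19,5]$ has differences $14,12,14,5$, so $S_1=[7,5,3]$. Then $S_2=[3,1]$ and $S_3=[1]$. The costs $A_0,\dots,A_3$ are $10,7,6,6$, and $A=6$.

### 2.2 Strategies

A *strategy* treats a list $y_1>\dots>y_m$ as follows. It chooses $p$ with $0\le p\le m$ and multiplies $y_1,\dots,y_p$ by Russian Peasants. If $p<m$, it pays $m-p-1$ additions for accumulation and cuts $d_{p+1},\dots,d_m$ into consecutive segments. Each segment goes through step 2 above and is then treated recursively, on its own.

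The recursion must be finite, but the choices may depend on the input in any way. Let $A^*$ be the least cost of any strategy on the given input. Clearly $A^*\le A$.

## 3 An Upper Bound for Every Vector

To keep a list long for many levels, we need large numbers. The cheapest way is to start from $1,2,\dots,m$ and take prefix sums repeatedly.

**Theorem 3.1.** *If $|S_t|\ge m$, then $\max S_0\ge\binom{m+t}{t+1}$. Without alignment, equality is attained by a vector with $|S_0|=\dots=|S_t|=m$. With alignment, there is a vector with these list lengths and with $\max S_0\le 2^{t+1}\binom{m+t}{t+1}$.*

*Proof.* We show by induction on $j$ that $S_{t-j}$ contains numbers $z_1<\dots<z_m$ with $z_i\ge\binom{i+j}{j+1}$. The case $j=0$ is clear.

Each $z_i$ comes from a difference of $S_{t-j-1}$ that is at least $z_i$. Choose one such difference for each $i$, and mark its upper endpoint. The marks are distinct. The $i$th smallest mark is a sum of differences that include $i$ of the chosen ones. It is therefore at least

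$$z_1+\dots+z_i\ge\binom{i+j+1}{j+2},$$

which completes the induction.

For equality, take $S_0=\{\binom{i+t}{t+1}:1\le i\le m\}$. With alignment, start from $z_i=2i-1$ and apply $t$ times the map $z_i\mapsto 1+2(z_2+\dots+z_i)$. One aligned level undoes one application, and after $j$ applications $z_i\le2^{j+1}\binom{i+j}{j+1}$. ∎

**Theorem 3.2.** *For every input,*

$$A\le\frac{nb}{L}\Bigl(1+O\Bigl(\frac{\log 2L}{L}\Bigr)\Bigr).$$

*Proof.* If $L\le8$, use $A_0\le nb$. Otherwise put $w=\log(n/(bL))$, so that

$$L/2\le L-1-\log L\le w\le b.$$

Let $\tau=\lceil b/w\rceil-1$. Since $\binom{m+\tau}{\tau+1}\ge(m/(\tau+1))^{\tau+1}$, Theorem 3.1 gives

$$|S_\tau|\le(\tau+1)2^{w}=\frac{(\tau+1)n}{bL}.$$

Hence $A_\tau\le n\tau+(\tau+1)n/L\le(nb/w)(1+2/L)$. ∎

**Example 3.3.** For $k=2^{24}$, the first three lists of differences have at most 5792, 464 and 140 elements, whatever the input. Without alignment, each of these lengths occurs for some input.

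## 4 Following a Random Vector

We shall see that the same binomial coefficients govern a random vector. The idea is to reveal only the shifts made by alignment and the permutations made by the sorts. Given that information, the entries remain independent geometric variables. An entry whose parameter is $\lambda$ has size about $1/\lambda$. As long as all parameters are small, there are no duplicates and Russian Peasants is expensive. The task is to bound how fast the parameters grow.

### 4.1 Branches and Rates

A *branch* is a sequence of nonempty integer intervals

$$[1,n]=I_0\supseteq I_1\supseteq\dots\supseteq I_T .$$

It says which segment to follow at each level. The basic recursion is the branch in which every $I_t$ is $[1,n]$.

At level $t$, the branch has *entries* $x_r(t)$ for $r\in I_t$. At level 0 these are the input. To reach level $t+1$, sort them in decreasing order, number the sorted positions by $I_t$, and take differences $d_r(t+1)$. Keep those with $r\in I_{t+1}$, and write

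$$d_r(t+1)=2^{v_r(t+1)}x_r(t+1).$$

With alignment, the *shift* $v_r(t+1)$ makes $x_r(t+1)$ odd. Without alignment, it is 0. We follow a branch only until a duplicate appears.

Put $a=2$ with alignment and $a=1$ without. Entries range over $1,1+a,1+2a,\dots$. Without alignment, differences range over the positive integers. With alignment, the last difference of a list ranges over the positive odd integers, and the others over the positive even integers.

An entry or difference has *rate* $\lambda$ if each value $u$ in its range has probability proportional to $e^{-\lambda u}$. For an entry, this means $\Pr[x=1+aj]=(1-e^{-a\lambda})e^{-a\lambda j}$. Consequently,

$$\Pr[x=u]\le2\lambda, \tag{1}$$

$$\Pr[x\ge y]\le e^{1-\lambda y}\quad\text{if }\lambda\le1, \tag{2}$$

$$\mathbb E\,x^{-\rho}\le \frac{2\lambda^\rho}{1-\rho}\quad\text{if }0<\rho<1. \tag{3}$$

For (3), note that (1) gives $\Pr[x\le y]\le2\lambda y$. Thus $x$ stochastically dominates a uniform variable on $[0,1/(2\lambda)]$.

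In the *geometric model*, the $n$ differences of the input are independent and have rate $n/k$. We lose little by working in this model.

**Lemma 4.1.** *Let $n^2\le k/2$. The probability of an event for a random vector is at most $6\sqrt n$ times its probability in the geometric model.*

*Proof.* Since $1-e^{-z}\ge ze^{-z/2}$, a difference of rate $\mu$ takes each value $u$ in its range with probability at least $a\mu e^{-\mu u}$. The differences of an input sum to at most $k$. So each input has probability at least $(an/k)^ne^{-n}$ in the model. Its true probability is

$$\binom{k/a}{n}^{-1}\le\frac{n!\,(a/k)^n}{1-n^2/k}\le2\,n!\,(a/k)^n.$$

Now use $n!\le e\sqrt n\,(n/e)^n$. ∎

**Lemma 4.2.**

*(a) Suppose the differences are independent with rates $\mu_r$. Given the shifts $v_r$, the entries are independent with rates $\lambda_r=2^{v_r}\mu_r$. Moreover, $\mathbb E\,2^{(1-\delta)v_r}\le3/\delta$ for $0<\delta\le1$.*

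*(b) Suppose the entries are independent with rates $\lambda_r$. Given that they are distinct and in a specified order, their differences are independent. The rate of the difference at position $r$ is the sum of the rates of the entries sorted into positions up to $r$.*

*Proof.* (a) The first claim follows by substituting $d=2^vx$ in $e^{-\mu d}$. The second is trivial unless $d$ ranges over the even numbers. In that case, each multiple of $2^j$ is the least likely of the $2^{j-1}$ consecutive even numbers ending at it. Hence $\Pr[v\ge j]\le2^{1-j}$, and

$$\mathbb E\,2^{(1-\delta)v}\le\sum_{j\ge1}2^{1-\delta j}=\frac2{2^\delta-1}\le\frac3\delta.$$

(b) Let $y_r$ be the entry at position $r$, and let $\lambda_{[r]}$ be its rate. Taking differences maps the strictly decreasing lists bijectively onto the product of the ranges of the differences. Also,

$$\sum_r\lambda_{[r]}y_r=\sum_r\Bigl(\sum_{s\le r}\lambda_{[s]}\Bigr)d_r .$$

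So the conditional distribution factors as claimed. ∎

### 4.2 Bounds on the Rates

Work in the geometric model. Fix a branch, an integer $q\ge\log n$, and $0<\delta\le1/4$. Put $\alpha=1-2\delta$.

The *history* before level $t$ consists of the shifts and the outcomes of the sorts at levels $1,\dots,t-1$. Suppose it contains no duplicate. By Lemma 4.2 and induction, given the history, the $d_r(t)$ are independent, with rates $\mu_r(t)$ determined by the history. Given also the shifts at level $t$, the entries are independent with rates

$$\lambda_r(t)=2^{v_r(t)}\mu_r(t).$$

Call level $t\ge1$ *good* if its entries are distinct and all $\lambda_r(t)\le2^{-q}$. Let $G_t$ be the event that levels $1,\dots,t-1$ are good. It is determined by the history. We have $\mu_r(1)=n/k$, and we define $\mu_r(0)=1/k$. On $G_t$, every $\mu_r(t')$ with $t'\le t$ is at most 1, because $n2^{-q}\le1$.

Four rules control the rates.

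**Rule 1.** *On $G_t$, the rate $\mu_r(t)$ is nondecreasing in $r$. If $j\ge0$ and $s,s+j\in I_t$, then*

$$\mu_{s+j}(t)\ge(j+1)\,\mu_s(t-1).$$

For $t=1$ this holds because $j+1\le n$. For $t>1$, the rates $\mu_r(t)$ are prefix sums, so they increase with $r$. The sum $\mu_{s+j}(t)$ contains as many of the $\lambda_i(t-1)$ as there are indices up to $s+j$ in $I_{t-1}$. We know that $\lambda_i(t-1)\ge\mu_i(t-1)$ and that the latter are nondecreasing. So the sum is at least $\mu_s(t-1)+\dots+\mu_{s+j}(t-1)$, and the rule follows.

Next we account for the sort. For $s\in I_t$, define

$$M_s(t)=\max\{\lambda_i(t): i\in I_t,\ i\ge s,\ x_i(t)\ge x_s(t)\}.$$

This is the largest rate among entry $s$ and the later entries that overtake it.

**Rule 2.** *On $G_{t+1}$, for $r\in I_{t+1}$,*

$$\mu_r(t+1)\le\sum_{s\in I_t,\ s\le r}M_s(t).$$

Let $J$ be the set of indices of the entries sorted into positions up to $r$, and let $J_0=\{s\in I_t:s\le r\}$. These sets have equal size, and $\mu_r(t+1)=\sum_{i\in J}\lambda_i(t)$. If $i\in J\cap J_0$, then $\lambda_i(t)\le M_i(t)$. Match the members $i$ of $J\setminus J_0$ with the members $s$ of $J_0\setminus J$ in any way. In each pair, $i>s$ and $x_i(t)>x_s(t)$, so $\lambda_i(t)\le M_s(t)$.

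An entry with a large rate is unlikely to overtake entry $s$, but there may be many such entries. Rule 1 prevents their rates from clustering. That gives a bound with no dependence on $n$.

**Rule 3.** *Condition on a history in $G_t$ and on shifts at level $t$ for which all $\lambda_i(t)\le1$. Then*

$$\mathbb E\,M_s(t)^\alpha\le 9\delta^{-2}\,\lambda_s(t)^{1-\delta}\,\mu_s(t-1)^{-\delta}.$$

Write $w=\mu_s(t-1)$, and omit the argument $t$. By Rule 1, $\lambda_s\ge w$ and $\lambda_{s+j}\ge jw$. Let $N$ be the largest $\lambda_i$ with $i>s$ and $x_i\ge x_s$, or 0 if there is none. Thus $M_s=\max(\lambda_s,N)$.

Condition on $x_s=y$. If $\lambda_{s+j}y>z$, then (2) gives

$$\Pr[x_{s+j}\ge y]\le e\cdot e^{-z/2}\,e^{-jwy/2}.$$

Summing over $j\ge1$, we get $\Pr[yN>z]\le Ke^{-z/2}$, where $K=2e/(wy)$. Therefore

$$\mathbb E[\,yN\mid x_s=y\,]\le\int_0^\infty\min(1,Ke^{-z/2})\,dz\le2+2\max(0,\ln K)\le2+\frac{2K^\delta}{\delta}.$$

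The last expression exceeds 1, and $(2e)^\delta\le2$. Jensen's inequality now gives

$$\mathbb E[\,N^\alpha\mid x_s=y\,]\le2y^{-\alpha}+\frac4\delta\,w^{-\delta}y^{-(1-\delta)}.$$

Average over $y$ using (3), and add $\lambda_s^\alpha$:

$$\mathbb E\,M_s^\alpha\le\Bigl(1+\frac2\delta\Bigr)\lambda_s^\alpha+\frac8{\delta^2}\,\lambda_s^{1-\delta}w^{-\delta}.$$

The rule follows, since $\lambda_s^\alpha\le\lambda_s^{1-\delta}w^{-\delta}$ and $1+2/\delta\le\delta^{-2}$.

Rule 3 involves two consecutive levels, so we track a quantity that does too. Define

$$Z_r(t)=\mu_r(t)^{\alpha}\,\mu_r(t-1)^{-\delta}\quad\text{on }G_t,$$

and $Z_r(t)=0$ elsewhere.

**Rule 4.** *For $t\ge1$ and $r\in I_{t+1}$,*

$$\mathbb E\,Z_r(t+1)\le(3/\delta)^3\sum_{s\in I_t,\ s\le r}\mathbb E\,Z_s(t).$$

Use Rule 2, the subadditivity of $z\mapsto z^\alpha$, and $\mu_r(t)\ge\mu_s(t)$. On $G_{t+1}$ we obtain

$$Z_r(t+1)\le\sum_{s\in I_t,\ s\le r}M_s(t)^\alpha\,\mu_s(t)^{-\delta}.$$

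Enlarge $G_{t+1}$ to the event that $G_t$ holds and all $\lambda_i(t)\le1$. This event is determined by the history and the shifts at level $t$. On it, Rule 3 bounds the conditional expectation of term $s$ by

$$9\delta^{-2}\lambda_s(t)^{1-\delta}\mu_s(t-1)^{-\delta}\mu_s(t)^{-\delta}=9\delta^{-2}\,2^{(1-\delta)v_s(t)}\,Z_s(t).$$

Averaging over the shifts by Lemma 4.2(a), and then over the history, proves the rule.

### 4.3 How Long Do the Lists Stay Full?

Rule 4 is the prefix-sum recurrence of Theorem 3.1, with a loss of $(3/\delta)^3$ per level. We can now solve it. Say that a branch *fails* if, at one of the levels $0,\dots,T$, it has two equal entries or an entry $x$ with $\nu(x)\le q/4$.

**Theorem 4.3.** *Let $n^2\le k/2$, let $q\ge\log n$ be an integer, and let $0<\delta\le1/4$. Put*

$$\Phi=2^{\,q-(1-3\delta)b}\,(3/\delta)^{3T}\binom{n+T}{T}.$$

*For a random vector, any fixed branch $I_0,\dots,I_T$ fails with probability at most*

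$$20\,n^3(T+1)\bigl(\Phi+2^{-q/6}\bigr).$$

*Proof.* We may assume $q\le b$, since otherwise $\Phi>1$. Begin in the geometric model. We have $Z_r(1)=(n/k)^\alpha k^\delta\le nk^{-(1-3\delta)}$. Rule 4 and induction give

$$\mathbb E\,Z_r(t)\le nk^{-(1-3\delta)}\,(3/\delta)^{3(t-1)}\binom{r+t-2}{t-1}.$$

If the branch fails at a positive level, then for some $1\le t\le T$, the event $G_t$ holds together with one of the following three events.

*Some rate $\lambda_r(t)$ exceeds $2^{-q}$.* On $G_t$ we have $\mu_r(t)^\alpha\le Z_r(t)$. By Lemma 4.2(a),

$$\mathbb E\bigl[\lambda_r(t)^\alpha\mathbf 1_{G_t}\bigr]\le(3/\delta)\,\mathbb E\,Z_r(t).$$

Markov's inequality and a sum over $r$ bound the probability by $n^2\Phi$.

*All rates are at most $2^{-q}$, and two entries are equal.* By (1) and conditional independence, the probability is at most $n^22^{-q}$.

*All rates are at most $2^{-q}$, and some entry has at most $q/4$ ones.* Fix an entry and a residue class modulo $2^q$. By (1), the first value in the class has probability at most $2^{1-q}$. Each later value is the least likely of the $2^q/a$ consecutive possible values ending at it. So the whole class has probability at most $4\cdot2^{-q}$. The binary entropy of $1/4$ is below $5/6$, so at most $2^{5q/6}$ strings of $q$ bits have at most $q/4$ ones. The probability of this event is thus at most $4n2^{-q/6}$.

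The total over $t$ is at most $3Tn^2(\Phi+2^{-q/6})$. By Lemma 4.1, passing to a random vector multiplies it by at most $6\sqrt n$.

Finally, a uniformly chosen entry of a random vector lies in each class modulo $2^q$ with probability at most $2^{1-q}$. So level 0 contributes at most $2n2^{-q/6}$. ∎

## 5 A Lower Bound on Required Addition Steps

It remains to choose the parameters. We use the inequality $\binom{n+T}{T}\le(e(1+n/T))^T$, whose right side increases with $T$. For $0<\eta\le1$ and $T=\lfloor\eta b/L\rfloor$, it gives

$$\log\binom{n+T}{T}\le\frac{\eta b}{L}\Bigl(L+\log L+\log\frac1\eta+2\Bigr). \tag{4}$$

### 5.1 The Basic Recursion

**Theorem 5.1.** *For a random vector, with probability at least $1-40/(nb^3)$,*

$$A\ge\frac{(n-1)\,b}{L}\Bigl(1-\frac{4\log L+19}{L}-\frac{29\log(nb)}{b}\Bigr).$$

*In particular, suppose $b/\log n\to\infty$ and $b/n\to0$. Then $A=(1+o(1))\,nb/\log(n/b)$, both in the worst case and with probability tending to 1.*

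*Proof.* Let $\eta$ be the expression in large parentheses. We may assume $\eta>0$, which implies $n^2\le k/2$. Take

$$T=\lfloor\eta b/L\rfloor,\qquad\delta=\frac1{4L},\qquad q=\lceil4b/L+24\log(nb)\rceil.$$

By (4), $\log\binom{n+T}{T}\le\eta b+(b/L)(\log L+3)$. Also, $3T\log(3/\delta)\le(b/L)(3\log L+11)$. Hence

$$\log\Phi\le-(1-\eta)b+\frac bL(4\log L+19)+24\log(nb)+1\le-4\log(nb).$$

We also have $2^{-q/6}\le(nb)^{-4}$ and $T+1\le b$. By Theorem 4.3, the branch of the basic recursion fails with probability at most $40/(nb^3)$.

Suppose it does not fail. If we stop at a level $\tau\le T$, there are $n$ entries, and each costs more than $q/4-1\ge b/L$ additions. If we stop later, levels $0,\dots,T$ cost $n-1$ additions each, and $T+1\ge\eta b/L$. Either way, $A_\tau\ge(n-1)\eta b/L$.

The last assertion follows by combining this bound with Theorem 3.2. ∎

### 5.2 All Strategies

There are too many strategies to apply Theorem 4.3 to each in turn. However, the contents of any one segment depend only on the input and on the branch leading to that segment. There are few enough branches.

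**Theorem 5.2.** *There are absolute constants $\gamma>0$ and $b_0$ with the following property. For $b\ge b_0$ and every $2\le n\le2^{b-1}$, a random vector satisfies*

$$A^*\ge\gamma\,\frac{nb}{\log(2+n/b)}$$

*with probability at least $1-40b\,2^{-b/100}$. With that probability, both $A$ and $A^*$ are $\Theta(nb/\log(2+n/b))$.*

*Proof.* First suppose $b\ge200\log n$. Take

$$T=\lfloor2^{-11}b/L\rfloor,\qquad\delta=1/12,\qquad q=\lceil b/4\rceil.$$

By (4), $\log\binom{n+T}{T}\le15b/2048\le b/128$. Also, $3T\log36\le b/128$. So

$$\log\Phi\le1-\frac b2+\frac b{64}\le-\frac b{24},$$

and $2^{-q/6}\le2^{-b/24}$ as well.

The left endpoints of a branch form a monotone sequence, and so do the right endpoints. There are therefore at most $\binom{n+T}{T}^2\le2^{b/64}$ branches. By Theorem 4.3, the probability that any of them fails is at most

$$40\,n^3b\,2^{\,b/64-b/24}\le40b\,2^{-b/100}.$$

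Suppose none fails, and consider any strategy. By induction on the level, each of its lists at levels $0,\dots,T$ is the list of some branch, and no duplicate has been removed. Its positions are numbered by an interval, and different lists at one level have disjoint intervals.

Fix $r\in[1,n]$, and follow the lists whose intervals contain $r$. One of two things happens.

* At some level up to $T$, position $r$ is given to Russian Peasants, or it is the only position in its list that is not. In the latter event, its entry passes down unchanged until it is given to Russian Peasants. We charge $r$ for that multiplication, which costs more than $b/16-1$.
* At each of the levels $0,\dots,T$, position $r$ is one of $m'\ge2$ positions accumulated together. We charge $r$ its share $(m'-1)/m'\ge1/2$ each time, for a total of at least $(T+1)/2$.

No cost is charged twice, and every $r$ is charged at least $b/(4096L)$. Thus $A^*\ge nb/(4096L)$.

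Now suppose $b<200\log n$. Then $L=\Omega(\log n)$, so $b/L=O(1)$, and it suffices to show $A^*=\Omega(n)$. At most $b+1$ input entries are powers of 2. Every other entry given to Russian Peasants costs at least one addition. Together with accumulation, level 0 therefore costs at least $n-b-2$. Since $n>2^{b/200}$, this is at least $n/2$ for large $b$.

The matching upper bound is Theorem 3.2. ∎

**Example 5.3.** Let $b=\lfloor n^\beta\rfloor$, with $0<\beta<1$ fixed. The table gives additions per element as $n\to\infty$, in units of $\log_nk$.

| Quantity | Value |
|---|---|
| Guarantee of [2, Theorem 5.1], for $\beta<1/2$ | $1/(1-2\beta)$ |
| Cost of the basic recursion, worst case and typical | $1/(1-\beta)$ |
| Pippenger's construction [8] | at most $1/(1+\beta)$ |

At $b=\sqrt n$, a typical vector needs twice the informal estimate $\log_nk$, and at least three times what Pippenger's construction uses.

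**Example 5.4.** Let $b\ge n$. Then $L\le\log3$, so on almost all vectors every strategy needs $\Omega(b)$ additions per element. That is the order of Russian-Peasants multiplication with no preprocessing.

These lower bounds are asymptotic, and their constants say nothing useful at 24 bits. We have not determined the leading constant of $A^*$, or that of $A$ when $b$ is at least proportional to $n$.

## 6 Attribution

The algorithm, alignment, segments, and the separate treatment of large entries come from [2]. For the variant analyzed there, a bound like Theorem 3.2 can also be obtained by optimizing the last displayed inequality in the proof of [2, Theorem 5.1].

Lemma 4.2(b) is the discrete form of a classical property of exponential spacings. See Rényi [9] for equal rates, and Daniels [3] for repeated sorting and differencing. Following a subtractive algorithm through weights that evolve by the transposed steps is a standard device, used for example by Kerckhoff [4].

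To our knowledge, the two-level estimate of Rules 3 and 4, and the lower bounds derived from it, are new.
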